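# Learning to Generate Is Hard for One-Hidden-Layer Scores and Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an empirical risk minimizer (ERM) for the score matching loss, a diffusion model can be trained from polynomially many samples whenever a small network represents the score. We show that no efficient algorithm can replace this oracle, even one that bypasses score estimation and returns an arbitrary sampler. Assuming subexponential hardness of Learning With Errors, every polynomial-time learner has total variation error $1-o(1)$ on a family of distributions whose scores, at all noise levels, are approximated by small one-hidden-layer networks. These distributions are strongly log-concave with condition number $1+o(1)$. The same argument shows that learning a sampler for a mixture of Gaussians is hard. Earlier lattice reductions for mixtures required the learner to return a density or a score. The proof uses the learned sampler to eliminate coordinates of a secret while adding almost no noise.

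## 1 Introduction

Diffusion models generate data by reversing a noising process, using networks trained to estimate its score functions (Ho et al., 2020). Their statistical theory is encouraging. If a small network approximates the score at every noise level, polynomially many samples suffice for generation in total variation (TV) distance (Gupta et al., 2024). That guarantee, however, assumes access to an ERM for a nonconvex loss.

Gaur et al. (2026a) replace the ERM by stochastic gradient descent (SGD) under a Polyak–Łojasiewicz (PL) condition. Their bound scales as $W^{2D}d^2\epsilon^{-4}$ for width $W$, depth $D$ and dimension $d$. They leave open an ERM-free bound that is polynomial in the network parameters. Later work obtains the rate $\epsilon^{-2}$, still with constants that depend on a PL condition (Gaur et al., 2026b). Behind these results lies the following question.

> *If a small network represents the score at every noise level, can some efficient algorithm learn to generate from the data distribution?*

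Known reductions, summarized in Table 1, do not answer this for shallow networks or for Gaussian mixtures. They show that estimating the score or the density is hard, by evaluating the estimate at a test point. A sampler cannot be evaluated in this way. Moreover, the hard distributions are computationally indistinguishable from a Gaussian given any polynomial number of samples, so a supply of further samples seems useless to a reduction.

| Reference | Data | Hard task | Algorithms ruled out |
|---|---|---|---|
| Diakonikolas et al. (2017) | Gaussian mixtures | Distribution learning | Statistical query |
| Bruna et al. (2021); Gupte et al. (2022) | Gaussian mixtures | Density estimation | All efficient |
| Song (2024); Chewi et al. (2025) | Gaussian mixtures | Score estimation | All efficient |
| Kearns et al. (1994) | Outputs of general circuits | Generation | All efficient |
| Risteski & Vuong (2026) | Ising models | Generation | All efficient |
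| **This work** | **Gaussian mixtures; log-concave data with one-hidden-layer scores** | **Generation** | **All efficient** |

*Table 1: Computational lower bounds. Every row but the first uses a cryptographic assumption.*

Our reduction rests on one observation. A learner reads few samples, but its sampler can be called many times. We can therefore condition the sampler on a rare event, such as a batch of coordinates being nearly zero, without consuming more data. This removes that batch from a Learning With Errors (LWE) instance. We then train on the conditioned samples and repeat.

Two difficulties arise. First, the learner has no guarantee once its input leaves the model class, and its own errors could cause this. We hide a random rotation from the learner, which converts those errors into a change of parameters within the class. Second, a weak learner may produce mostly useless samples. We mix the real instance with decoys whose secrets we know, and use the decoys to filter the output.

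Our contributions are as follows.

- **Hardness for shallow score networks.** No efficient learner achieves non-negligible overlap with the data, even for well-conditioned log-concave data with one-hidden-layer scores (Theorem 1).
- **Hardness for Gaussian mixtures.** No algorithm learns a sampler for $k$ Gaussians in time $\mathrm{poly}(d,k,1/\epsilon)$. With a larger exponent in the LWE assumption, even TV error $0.99$ is hard (Theorem 2).
- **A reduction from LWE to generation.** Both results follow from one black-box reduction (Theorem 3).

We assume that LWE in dimension $N$ requires time $2^{N^{c}}$ for some $c>1/2$. We do not obtain these results from polynomial hardness alone.

**Related Works:** Our hard distributions are variants of the hidden-direction constructions of Diakonikolas et al. (2017) and Bruna et al. (2021). Lifting LWE samples to Gaussian space and rotating them follows Gupte et al. (2022). Eliminating coordinates in batches is the plan of Blum et al. (2003), and Lyubashevsky (2005) combined it with the creation of new samples from old ones. Both add samples together, which increases the noise, whereas we use the learner for this step. Cut-and-choose testing and selection by pairwise independent hashing are standard tools.

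The distinction between learning a generator and learning an evaluator is due to Kearns et al. (1994). For its relation to score estimation, see Chewi et al. (2025) and arXiv:2612.27425. The distinction matters for mixtures because the algorithms of Chen et al. (2025) and Gatmiry et al. (2025) return samplers. To our knowledge, Theorem 2 is the first hardness result under LWE for arbitrary learners of that kind.

## 2 Preliminaries and Problem Formulation

Let $\gamma$ be the standard Gaussian density. Under the Ornstein–Uhlenbeck process, $p_t$ is the law of
$$x_t=e^{-t}x_0+\sqrt{1-e^{-2t}}\,g,\qquad x_0\sim p_0,\quad g\sim\gamma .$$
A diffusion model fits networks to the losses
$$\mathcal L_t(\theta)=\mathbb E_{x\sim p_t}\|s_\theta(x,t)-\nabla\log p_t(x)\|^2$$
and runs the discretized reverse process (DDPM) down to a stopping time $t_0$. The PL condition with constant $\mu$ is $\frac12\|\nabla\mathcal L_t\|^2\ge\mu(\mathcal L_t-\inf\mathcal L_t)$. A *one-hidden-layer network* is a map $x\mapsto -x+A_2\,\mathrm{act}(A_1x+b_1)+b_2$ with ReLU or GELU activation.

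**Problem formulation:** A *learner with budget $S$* reads i.i.d. samples from $p_0$, runs for at most $S$ steps, and returns a *sampler*. A sampler is a randomized program, with no memory between calls, that outputs a point of $\mathbb R^d$ in at most $S$ steps. We write $\hat p$ for its law. Real arithmetic and draws from standard one-dimensional distributions have unit cost.

**Objective.** The learner's *overlap* is
$$\mathbb E\big[1-\mathrm{TV}(p_{t_0},\hat p)\big],$$
where the expectation is over training. We show that the overlap is tiny unless $S$ is huge. For methods that spend polynomial time per sample, such as one-pass SGD, this is also a sample complexity lower bound.

## 3 Hardness of Training Diffusion Models

We use one assumption. Fix a modulus $q=q(N)$ with $2N^3<q\le N^{O(1)}$. An LWE sample with secret $s\in\{\pm1\}^{N-1}$ is a pair
$$(a,\ \langle a,s\rangle+e \bmod q),$$
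where $a$ is uniform in $\mathbb Z_q^{N-1}$ and $e$ is an independent $\mathcal N(0,q^2/100)$ variable rounded to an integer.

**Assumption 1 (Subexponential hardness of LWE).** *There is $\beta_0\in(0,1)$ such that every algorithm running in time $2^{N^{(1+\beta_0)/2}}$, with access to fresh LWE samples, recovers a uniformly random secret with probability less than $2/3$ for all large $N$.*

LWE is supported by reductions from worst-case lattice problems (Regev, 2009). Binary secrets are as hard as uniform ones, up to a logarithmic factor in dimension and a polynomial factor in noise (Brakerski et al., 2013; Micciancio, 2018). The best known attacks take time $2^{N^{1-o(1)}}$ (Kirchner & Fouque, 2015), which is consistent with every $\beta_0<1$.

**Theorem 1 (Shallow score networks).** *Under Assumption 1, fix $0<\beta<\beta_0$. For large $N$ and $2N^{63}\le d\le2^{N^\beta}$, there is a family $\mathcal H_{N,d}$ of distributions on $\mathbb R^d$ with the following properties.*

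*(a) Every member has $\mathbb E\|x_0\|^2\le2d$, $\mathrm{KL}(p_0\|\gamma)\le d$, and $\|\nabla^2\log p_t(x)+I\|_{\rm op}\le1/N$ for all $x$ and $t\ge0$.*

*(b) For every member, $t\ge0$ and $\tau\in(0,1)$, some one-hidden-layer network with width and weights at most $(N/\tau)^{O(1)}$ has $\mathcal L_t\le\tau$.*

*(c) Let $0\le t_0\le N^{-90}$. For every learner with budget $2^{N^\beta}$ and all large $N$, some member satisfies*
$$\mathbb E\,\mathrm{TV}(p_{t_0},\hat p)\ge1-2^{-N^\beta}.$$

Properties (a) and (b) describe the setting in which an ERM needs only polynomially many samples. Taking $d=\lfloor2^{N^{\beta/2}}\rfloor$ shows that width $\mathrm{polylog}(d)$ and stopping time $1/\mathrm{polylog}(d)$ already rule out time $\mathrm{poly}(d)$.

The theorem also limits the optimization constants of every architecture, however deep or overparameterized.

**Corollary 1 (Optimization constants).** *Under Assumption 1, fix $0<\beta<\beta_0$ and let $d=2N^{63}$. Consider a parametrization whose initialization, evaluation and stochastic gradient take time at most $B$. Suppose that for every member of $\mathcal H_{N,d}$ and every $t\in[d^{-2},\log d]$:*

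- *the loss $\mathcal L_t$ is $B$-smooth and satisfies the PL condition with constant $1/B$;*
- *its initial value and the variance of its unbiased one-sample gradient are at most $B$;*
- *$\inf\mathcal L_t\le1/\log^2d$.*

*Then $B\ge2^{N^\beta}$ for all large $N$.*

Let $\mathcal G(d,k)$ be the class of mixtures of at most $k$ Gaussians on $\mathbb R^d$ with means of norm at most $d$ and a common covariance with eigenvalues in $[d^{-31},1]$.

**Theorem 2 (Gaussian mixtures).** *Suppose Assumption 1 holds.*

*(a) For $0<\beta<\beta_0$, no learner with budget $2^{d^\beta}$ achieves $\mathbb E\,\mathrm{TV}(p_0,\hat p)\le1/d$ on all of $\mathcal G(d,d^{19})$.*

*(b) If $\beta_0>1/2$, no learner with budget $\mathrm{poly}(d,k)$ achieves $\mathbb E\,\mathrm{TV}(p_0,\hat p)\le0.99$ on all of $\mathcal G(d,k)$.*

**The hard distributions.** Throughout, $N$ is large and
$$L=N^3,\qquad\sigma=N^8,\qquad\mathbb T=\mathbb R/\mathbb Z,\qquad\chi(x)=e^{2\pi\mathrm ix}.$$
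A *profile* is a probability density $F\ge1/L$ on $\mathbb T$ that is a trigonometric polynomial of degree at most $L$. It is determined by its *harmonics*
$$c(F)=(c_j(F))_{j=1}^L,\qquad c_j(F)=\int_{\mathbb T}\chi(jx)F(x)\,dx.$$
For $v\in\mathbb R^N$ with $N^8\le\|v\|\le N^9$, the *ripple* $p_{v,F}$ has density proportional to $\gamma(u)F(\langle v,u\rangle)$.

Let $\mathcal P(N,m,\alpha)$ consist of the products $p_{v_1,F}\otimes\cdots\otimes p_{v_{2m},F}$ with $\|c(F)\|_\infty\le2\alpha$. We view a point of $\mathbb R^{2mN}$ as $2m$ *blocks* in $\mathbb R^N$.

**Theorem 3 (Generation solves LWE).** *Fix $\beta\in(0,1)$ and put $S=\lceil2^{N^\beta}\rceil$ and $r=\lceil N^{(1-\beta)/2}\rceil$. For a sufficiently large absolute constant $C_0$, let*
$$N^{-30}\le\alpha\le1,\qquad\frac1S\le\delta\le1,\qquad C_0\frac{r^2}{\alpha^2}\log\frac N\delta\le m\le S,\qquad0\le t_0\le N^{-90}.$$
*Suppose a learner with budget $S$ has overlap at least $\delta$ on every member of $\mathcal P(N,m,\alpha)$. Then, for large $N$, every LWE secret can be recovered with probability at least $2/3$ in time*
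$$2^{O(N^{(1+\beta)/2}\log N)}.$$

**Proof of Theorem 3.** For $z\in\{0,\pm1\}^N$ with $z_N=1$, let $\mathsf D_{z,F}$ be the law on $\mathbb T^N$ with density $F(\langle z,x\rangle)$. Under this law, $x_1,\dots,x_{N-1}$ are i.i.d. uniform, and the *phase* $\langle z,x\rangle$ is independent of them with density $F$. For $\xi\in\mathbb Z^N$,
$$\mathbb E\,\chi(\langle\xi,x\rangle)=\begin{cases}c_j(F)&\text{if }\xi=jz,\\0&\text{if }\xi\notin\mathbb Zz.\end{cases}\tag{1}$$

We start from $z=(-s,1)$ and recover one entry $z_J$ at a time, for $J<N$. Split the other $N-2$ secret coordinates into $r$ batches of size at most $b=\lceil N/r\rceil$. Each round sets one batch of entries of $z$ to zero. Put
$$\eta=\frac{\alpha}{24r},\qquad R=\Big\lceil\frac{4N}\delta\Big\rceil,\qquad Q=2mSR,\qquad M=\Big\lceil\frac{4N^bQ^{4r}}{\delta}\Big\rceil.$$
Then
$$\log M=O(N^{(1+\beta)/2}\log N)=o(N).\tag{2}$$
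After $i$ rounds, the harmonics will lie in the convex set
$$\mathcal C_i=\{c\in\mathbb C^L:\ \|c\|_\infty\le\alpha+3i\eta,\ \ \operatorname{Re}c_1\ge\alpha/3-4i\eta\}.$$
For $i\le r$, the first constraint keeps us inside the learner's class, and the second preserves a signal of size $\alpha/6$. Distances in $\mathbb C^L$ are measured in $\|\cdot\|_\infty$.

We use two elementary operations.

- **Blur** adds independent noise with density $\psi$ to each coordinate of a point of $\mathbb T^N$. Here $\psi$ is the Fejér kernel of degree $L$, mixed with weight $1/L$ of the uniform density. It is an even profile with $c_j(\psi)=(1-\frac1L)(1-\frac j{L+1})$ for $1\le j\le L$. Its convolution with any probability law is a profile.
- **Lift** maps $x\in\mathbb T^N$ to a point $y\in x+\mathbb Z^N$ chosen with probability proportional to $\gamma(y/\sigma)$.

**Lemma 1 (Initialization).** *There is a profile $F_0$, independent of $s$, with $c(F_0)\in\mathcal C_0$, such that one LWE sample can be converted in polynomial time into one sample of $\mathsf D_{(-s,1),F_0}$.*

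Algorithm 1 describes one round. In it, $z^*=(|z_1|,\dots,|z_N|)$ is a decoy secret. It is known to the algorithm because the locations of the zeros of $z$ are known.

---

**Algorithm 1: Eliminating a batch $I$.** The input is sample access to $\mathsf D_{z,F}$ and $\mathsf D_{z^*,F}$.

1. Run $R$ independent trials of the following steps.

   **(a) Hide.** Group the $2m$ block positions into pairs. In each pair, a fair coin marks one position *real* and the other *decoy*. Set $z^{(l)}=z$ at real positions and $z^{(l)}=z^*$ at decoy positions. Draw independent Haar matrices $U_l\in O(N)$, and define $v_l=\sigma U_lz^{(l)}$. The algorithm knows $v_l$ at decoy positions only.

   **(b) Learn.** Form $S$ training points. Block $l$ of each is $U_l\,\mathrm{Lift}(x)/\sigma$ for a fresh $x\sim\mathsf D_{z^{(l)},F}$. Run the learner and draw $M$ *proposals* from its sampler.

   **(c) Filter.** Keep a proposal $u=(u_1,\dots,u_{2m})$ if it passes three tests:

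   - $\|u_l\|\ge\sqrt N/2$ for every $l$;
   - $|\langle u_l,u'_l\rangle|\le\|u_l\|\|u_l'\|/10$ for every $l$ and every other proposal $u'$;
   - $\operatorname{dist}(h^{\rm decoy}(u),\mathcal C_i)\le\eta$, where $i$ is the number of completed rounds and $h^{\rm decoy}_j(u)=\frac1m\sum_{l\text{ decoy}}\chi(j\langle v_l,u_l\rangle)$.

   The trial *succeeds* if at least $\delta M/4$ proposals are kept.

2. Take the first successful trial and a uniformly random real position $l$. The *list* consists of the $l$-th blocks of the kept proposals. Write $U=U_l$ and $v=v_l$.

3. For each $u$ in the list, compute $x(u)=\mathrm{Blur}(\sigma U^\top u\bmod1)$ with independent noise. Choose uniformly among the points that lie in
$$E=\{x:\ x_n\in[-1/N,1/N]\text{ for all }n\in I\}.$$
Replace the coordinates in $I$ by fresh uniform values and output the result.

If a required choice is unavailable, output $0$.

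---

By Lemma 4 in Appendix B, each training block is within $2^{-N}$ in TV of $p_{v_l,F}$. The *ideal run* is the one in which these laws are exact.

**Lemma 2 (Filtering).** *Let $i<r$ and $c(F)\in\mathcal C_i$. In the ideal run, some trial succeeds with probability at least $1-e^{-N}$. Conditionally on success:*

*(a) The vector $c^+$ with entries $c^+_j=\mathbb E\operatorname{avg}_{u\in\rm list}\chi(j\langle v,u\rangle)$ is within $3\eta$ of $\mathcal C_i$ and does not depend on the signs of $z$.*

*(b) Given $v$ and the list, $U$ is Haar distributed subject to $\sigma Uz=v$.*

**Proof Outline.** True samples pass the tests, so a fraction of order $\delta$ of the proposals pass too. The learner cannot tell real positions from decoys, so the decoy harmonics predict the real ones.

**Lemma 3 (Selection).** *Fix $v$ with $\|v\|=\sigma\|z\|$, and a list of $H$ vectors with norms at least $\sqrt N/2$ and pairwise absolute cosines at most $1/10$. Let $U$ be Haar distributed subject to $\sigma Uz=v$. Put $\rho=(2/N)^{|I|}$ and assume $H\rho\ge1$. Let $z'$ be $z$ with its entries in $I$ set to zero.*

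*The output of Step 3 is within $O((H\rho)^{-1/2})+2^{-\Omega(N)}$ in TV of $\mathsf D_{z',G}$, where $G$ is a profile with*
$$c_j(G)=\lambda_j\operatorname{avg}_{u\in\rm list}\chi(j\langle v,u\rangle).$$
*The multipliers $\lambda_j\in[-1,1]$ depend only on $N$, $\|z\|$ and $|I|$, and $\lambda_1\ge1-9/N$.*

**Proof Outline.** The hidden rotation spreads each vector over a large sphere on which the phase is constant. After reduction modulo $1$ and blurring, only the phase survives. Distinct vectors land in $E$ almost independently, so the selection barely biases their phases.

The full proofs of Lemmas 1–3 are in Appendix A. We now combine them.

Define the level-$0$ source by Lemma 1. The level-$(i+1)$ source runs Algorithm 1 on the next batch, making at most $Q$ independent calls to level-$i$ sources. Decoy samples come from the same recursion, applied to LWE samples that we generate ourselves with secret $(-1,\dots,-1)$.

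We claim that there are profiles $F_i$, independent of $s$, with $c(F_i)\in\mathcal C_i$, such that for every secret the level-$i$ source is within $\Delta_i$ in TV of $\mathsf D_{z,F_i}$. Here $z$ has its first $i$ batches zeroed, $\Delta_0=0$, and
$$\Delta_{i+1}\le Q\Delta_i+O(Q^{-2r}).\tag{3}$$

Assume the claim at level $i$. Passing to the ideal run costs $Q(\Delta_i+2^{-N})$ in TV, and conditioning on success costs $e^{-N}$. The list then has $H\rho\ge Q^{4r}$. By Lemma 2(b), we may apply Lemma 3 and average over $v$ and the list. Profiles form a convex set and $\mathsf D_{z',G}$ is linear in $G$. The average is therefore $\mathsf D_{z',F_{i+1}}$ for a profile with
$$c_j(F_{i+1})=\lambda_jc_j^+.$$
By (2), all exponentially small errors are $O(Q^{-2r})$, which proves (3). By Lemma 2(a), $F_{i+1}$ is independent of $s$. Its harmonics lie in $\mathcal C_{i+1}$, because $|\lambda_j|\le1$ and $(1-\lambda_1)|c_1^+|\le18\alpha/N\le\eta$. This proves the claim.

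Hence $\Delta_r=O(Q^{-r})=o(\alpha)$. At level $r$, only $z_J$ and $z_N$ are nonzero. By (1), under $\mathsf D_{z,F_r}$,
$$\mathbb E\cos2\pi(x_N+z_Jx_J)\ge\alpha/6,\qquad\mathbb E\cos2\pi(x_N-z_Jx_J)=0.$$
Thus $O(N/\alpha^2)$ independent calls determine $z_J$ with failure probability at most $e^{-N}$. Repeating for every $J$ recovers $s$. The total time is $Q^r\,\mathrm{poly}(S,M)$, which has the stated order by (2). ∎

**Proof of Theorem 1.** Let $\mathcal H_{N,d}$ be $\mathcal P(N,N^{62},N^{-30})$, padded to dimension $d$ with independent standard Gaussian coordinates. Parts (a) and (b) are Lemma 5 in Appendix B.

For (c), suppose a learner has overlap at least $\delta=2^{-N^\beta}$ on the whole family for infinitely many $N$. Fix $\beta'\in(\beta,\beta_0)$. Padding its inputs and discarding the padding from its outputs gives a learner for the unpadded family, with budget $2^{N^{\beta'}}$ and no smaller overlap.

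Apply Theorem 3 with exponent $\beta'$. Its lower bound on $m$ is $O(N^{1-\beta'}N^{60}N^\beta)\le N^{62}$. The resulting algorithm contradicts Assumption 1. ∎

**Proof of Theorem 2.** Lemma 6 in Appendix B places every ripple within $2^{-N}$ of $\mathcal G(N,N^{19})$. In Theorem 3, take $t_0=0$, $\alpha=1$, $\delta=1/200$ and $m=\lceil C_0r^2\log(200N)\rceil$. With exponent $\beta'$, this gives
$$m=O(N^{1-\beta'}\log N)=o(N).$$
Replacing ripples by mixtures, in both the training set and the target, changes the expected error by at most $2m(S+1)2^{-N}=o(1)$.

For (a), choose $\beta'\in(\beta,\beta_0)$. Run the supposed learner separately on each block, with $d=N$, and return the product sampler. Its expected error is at most $2m/N+o(1)=o(1)$, and its budget is at most $S$. Theorem 3 then contradicts Assumption 1.

For (b), choose $\beta'\in(1/2,\beta_0)$. A product of $2m$ of these mixtures lies in $\mathcal G(2mN,k)$ with $k=N^{38m}$. Since
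$$\log k=O(N^{1-\beta'}\log^2N)=o(N^{\beta'}),$$
a budget of $\mathrm{poly}(d,k)$ is at most $S$. The overlap is at least $0.01-o(1)\ge\delta$, so Theorem 3 again gives a contradiction. ∎

## 4 Conclusion and Future Work

Under subexponential LWE, a small score network does not make a distribution efficiently learnable, whatever form the generative model takes. Log-concavity, smoothness and a single hidden layer do not change this. A polynomial guarantee without ERM access must therefore restrict the data further. A PL condition with polynomial constants is one such restriction, and no choice of architecture supplies it in general.

Two questions remain open. The first is whether polynomial hardness of LWE suffices, since our recursion uses fresh data for every training run. The second is whether generation is hard for mixtures with well-conditioned components. The distributions in Theorem 1 are well conditioned, but their representations as mixtures use thin components.

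## A Proofs of Intermediate Lemmas

We use two standard facts about a uniform point $\omega$ on the unit sphere of $\mathbb R^n$, for $n\ge4$ and $t>0$:
$$\Pr(|\omega_1|>t)\le2e^{-nt^2/2},\qquad|\mathbb Ee^{\mathrm it\omega_1}|\le(n/t)^{n/2-1}.\tag{4}$$
The second follows from $\mathbb Ee^{\mathrm it\omega_1}=\Gamma(\nu+1)(2/t)^\nu J_\nu(t)$ with $\nu=n/2-1$, together with $|J_\nu|\le1$ and $\Gamma(\nu+1)\le\nu^\nu$.

### A.1 Initialization (Lemma 1)

Divide an LWE sample by $q$ to obtain $x\in\mathbb T^N$. For $z=(-s,1)$, its phase is $e/q$. With probability $1-\alpha$, replace $x$ by a uniform point. Then apply Blur.

Blur removes all frequencies with $\|\xi\|_\infty>L$. Averaging over $a$ removes all frequencies except those with $\xi_n+\xi_Ns_n\equiv0\pmod q$ for every $n<N$. Since $q>2L$, every remaining frequency equals $\xi_Nz$. By (1), the resulting law is $\mathsf D_{z,F_0}$, where
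$$c_j(F_0)=\alpha\,c_j(\psi)^N\,\mathbb E\chi(je/q).$$
This does not depend on $s$. The density $F_0$ is a convolution with $\psi$, so it is a profile. Its harmonics have modulus at most $\alpha$. Finally, $c_1(\psi)^N\ge1-2/N^2$ and
$$\mathbb E\cos(2\pi e/q)\ge e^{-2\pi^2/100}-\pi/q\ge1/2,$$
so $\operatorname{Re}c_1(F_0)\ge\alpha/3$. ∎

### A.2 Filtering (Lemma 2)

**Independence.** Consider one trial. Given the coins and rotations, the training set is i.i.d. from $p_0=\bigotimes_lp_{v_l,F}\in\mathcal P(N,m,\alpha)$. This law depends only on $(v_l)$. Since $\|z\|=\|z^*\|$, the vectors $v_l$ are i.i.d. uniform on one sphere, whatever the coins are. Therefore the coins are independent of $(v_l)$ and the proposals taken together.

The joint law of the coins, the vectors $v_l$ and the proposals does not depend on the signs of $z$. Given all of them, each $U_l$ is Haar distributed subject to $\sigma U_lz^{(l)}=v_l$. The tests and Step 2 use only these variables and independent randomness. This proves (b), and shows that $c^+$ does not depend on the signs.

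**Success.** Put $\zeta=4Le^{-m\eta^2/16}$. Since $\eta\ge N^{-31}$, the lower bound on $m$ gives
$$\zeta\le\frac{\delta^2\eta}{80N}.\tag{5}$$
Fix the coins, the rotations, the sampler and all proposals but one. Let $A$ be the set of values for which the remaining proposal is kept.

By Lemma 4, each block of $p_{t_0}$ has density at most $3L\gamma$. Gaussian norm concentration and (4) show that a draw from $p_{t_0}$ fails one of the first two tests with probability at most
$$2m\cdot3L\big(e^{-\Omega(N)}+2Me^{-N/200}\big)=2^{-\Omega(N)}.$$
Also by Lemma 4, the mean of $h^{\rm decoy}$ under $p_{t_0}$ is within $O(N^{-33})\le\eta/2$ of $c(F)$. The blocks are independent. Hoeffding's inequality, applied to real and imaginary parts, bounds the probability of failing the third test by $\zeta$.

Hence $p_{t_0}(A^c)\le\delta/2$, and
$$\hat p(A)\ge1-\mathrm{TV}(p_{t_0},\hat p)-\delta/2.$$
The expected fraction of kept proposals is therefore at least $\delta/2$. A trial succeeds with probability at least $\delta/4$, so all $R$ trials fail with probability at most $e^{-N}$.

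**Harmonics.** Define $h^{\rm real}$ like $h^{\rm decoy}$, using the real positions. Call a proposal *deceptive* if $\|h^{\rm real}(u)-h^{\rm decoy}(u)\|_\infty>\eta$.

Given $(v_l)$ and the proposals, each entry of this difference is an average of $m$ numbers of modulus at most $2$, multiplied by independent uniform signs. By Hoeffding's inequality, a given proposal is deceptive with probability at most $\zeta$.

There are $RM$ proposals in total, and a successful trial keeps at least $\delta M/4$. Success has probability at least $1/2$. Conditionally on success, the expected fraction of deceptive proposals among those kept in the chosen trial is thus at most
$$2\cdot\frac{RM\zeta}{\delta M/4}\le\frac{40N\zeta}{\delta^2}\le\frac\eta2,$$
by (5).

For a kept proposal, $\operatorname{dist}(h^{\rm real}(u),\mathcal C_i)$ is at most $2\eta$ if it is not deceptive, and at most $2+\eta$ otherwise. The position in Step 2 is uniform, so $c^+$ is the conditional expectation of the average of $h^{\rm real}$ over the kept proposals. Distance to a convex set is convex, which gives $\operatorname{dist}(c^+,\mathcal C_i)\le3\eta$. ∎

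### A.3 Selection (Lemma 3)

**Geometry.** Call a list vector *ordinary* if its absolute cosine with $v$ is at most $1/2$. Suppose $n$ vectors are not ordinary. Normalize them, align their signs with $v$, and add them. The squared norm of the sum lies between $n^2/4$ and $n+n^2/10$, so $n\le6$.

For two distinct ordinary vectors $u,u'$, the squared distance from $u'/\|u'\|$ to $\operatorname{span}(v,u)$ is at least
$$\frac34-\frac{(1/10+1/4)^2}{3/4}>\frac14.$$
Put $y=\sigma U^\top u$ and $y'=\sigma U^\top u'$. Then $\langle z,y\rangle=\langle v,u\rangle$, and
$$\operatorname{dist}(y,\mathbb Rz)\ge\sigma\sqrt N/4,\qquad\operatorname{dist}(y',\operatorname{span}(z,y))\ge\sigma\sqrt N/4.\tag{6}$$
Let the subscript $\perp$ denote projection onto $z^\perp$. Since $z_N=1$, an integer vector $\xi\notin\mathbb Zz$ is not parallel to $z$. By integrality,
$$\|\xi_\perp\|^2=\frac{\|\xi\|^2\|z\|^2-\langle\xi,z\rangle^2}{\|z\|^2}\ge\frac1N.\tag{7}$$

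**One vector.** For each $u$ in the list, let $G_u$ be the density of $\langle v,u\rangle+\langle z,\nu\rangle\bmod1$, where $\nu$ is the Blur noise. The law of $x(u)$ and $\mathsf D_{z,G_u}$ have the same Fourier coefficients on $\mathbb Zz$. Neither has frequencies outside $[-L,L]^N$.

If $u$ is ordinary, $y_\perp$ is uniform on a sphere in $z^\perp$. For $\xi\notin\mathbb Zz$, (6) and (7) give $2\pi\|\xi_\perp\|\|y_\perp\|\ge\sigma$. By (4),
$$|\mathbb E\chi(\langle\xi,y\rangle)|\le N^{-7(N-3)/2}.$$
Summing over frequencies,
$$\mathrm{TV}\big(\mathrm{Law}(x(u)),\mathsf D_{z,G_u}\big)\le(2L+1)^NN^{-7(N-3)/2}\le2^{-N}.\tag{8}$$
Note also that $\mathsf D_{z,G_u}(E)=\rho=2^{-o(N)}$.

**Two vectors.** The function $\phi(y)=\Pr_\nu(y+\nu\in E)$ is a trigonometric polynomial with constant term $\rho$. It has at most $(2L+1)^b$ coefficients, each of modulus at most $\rho$. Its nonzero frequencies are supported on $I$, so none lies in $\mathbb Zz$.

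Let $\xi,\xi'$ be nonzero frequencies of $\phi$, and let $u,u'$ be distinct ordinary vectors. The direction of $y_\perp$ is uniform in $z^\perp$. By (4), except with probability $2e^{-3(N-1)/8}$, the projection of $\xi'$ onto $\{z,y\}^\perp$ has norm at least $\|\xi'_\perp\|/2$.

Given $y$, the component of $y'$ in $\operatorname{span}(z,y)$ is fixed, and the remaining component is uniform on a sphere in $\{z,y\}^\perp$. Equations (4), (6) and (7) give
$$|\mathbb E\chi(\langle\xi,y\rangle+\langle\xi',y'\rangle)|\le2e^{-3(N-1)/8}+(2N^{-7})^{(N-4)/2}\le e^{-N/3}.$$
The Blur noises are independent and $b\log L=o(N)$, so
$$\Big|\mathbb E\big[(\mathbf 1_E(x(u))-\rho)(\mathbf 1_E(x(u'))-\rho)\big]\Big|\le\rho^2(2L+1)^{2b}e^{-N/3}\le\rho^22^{-N/4}.\tag{9}$$

**The selected point.** For measurable $A\subseteq\mathbb T^N$, let $X_A$ count the list vectors with $x(u)\in A\cap E$, and put $X=X_E$. Apply Cauchy–Schwarz to the ordinary vectors, using (8) for the diagonal terms and (9) for the others. The remaining vectors contribute at most $6$ to $|X-H\rho|$. Hence
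$$\mathbb E\Big|\frac X{H\rho}-1\Big|\le\frac6{H\rho}+\sqrt{\frac3{H\rho}}+2^{-N/8}.\tag{10}$$

Given all the points $x(u)$, the selected point lies in $A$ with probability $X_A/X$. This differs from $X_A/(H\rho)$ by at most $|X/(H\rho)-1|$. The same bound holds for any default output when $X=0$. By (8),
$$\Big|\frac{\mathbb EX_A}{H\rho}-\operatorname{avg}_u\mathsf D_{z,G_u}(A\mid E)\Big|\le\frac{2^{-N}}\rho+\frac6{H\rho}.$$
Together with (10), this places the selected point within the claimed distance of $\operatorname{avg}_u\mathsf D_{z,G_u}(\cdot\mid E)$.

Under $\mathsf D_{z,G_u}(\cdot\mid E)$, the coordinates in $I$ are uniform on $[-1/N,1/N]$. They are independent of one another, of the phase, and of the other coordinates with index below $N$. The new phase is
$$\langle z',x\rangle=\langle z,x\rangle-\sum_{n\in I}z_nx_n.$$
Refreshing the coordinates in $I$ and averaging over $u$ therefore gives $\mathsf D_{z',G}$, with the stated harmonics and
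$$\lambda_j=c_j(\psi)^{\|z\|^2}\Big(\frac{\sin(2\pi j/N)}{2\pi j/N}\Big)^{|I|}.$$
The density $G$ is a convolution with $\psi$, so it is a profile. Finally,
$$\lambda_1\ge1-\frac{2N}{L}-\frac N6\Big(\frac{2\pi}{N}\Big)^2\ge1-\frac9N.$$
∎

### A.4 Optimization Constants (Corollary 1)

We use the following special case of Chen et al. (2023, Theorem 2). Suppose all scores are $2$-Lipschitz and $\mathbb E\|x_0\|^2\le2d$. Suppose also that $T/K$ is below a small absolute constant, and that the squared score errors at the times $nT/K$, $1\le n\le K$, are at most $\varepsilon^2$. Then DDPM with horizon $T$ and $K$ equal steps satisfies
$$\mathrm{TV}(p_0,\hat p)=O\Big(\sqrt{\mathrm{KL}(p_0\|\gamma)}\,e^{-T}+T\sqrt{d/K}+\varepsilon\sqrt T\Big).$$

Take $T=\log d$ and $K=d^2$. At each grid time, run SGD with step size $h=(Bd)^{-3}$. Smoothness, the variance bound and the PL condition give the usual recursion for the expected excess loss:
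$$\mathcal E_{n+1}\le(1-h/B)\,\mathcal E_n+h^2B^2/2.$$
After $\mathrm{poly}(B,d)$ steps, $\mathcal E_n\le d^{-3}$. The largest loss over the grid therefore has expectation at most $1/\log^2d+1/d$.

By Theorem 1(a), this is a learner with budget $\mathrm{poly}(B,d)$ and expected TV error $o(1)$. Theorem 1(c), applied with an exponent in $(\beta,\beta_0)$, forces $B\ge2^{N^\beta}$. ∎

## B Intermediate Lemmas

For a ripple $p_{v,F}$, write $w=v/\|v\|$ and
$$f(x)=F(\|v\|x)=\sum_{|j|\le L}a_je^{\mathrm i\omega_jx}.$$
Here $a_0=1$, $|a_j|=|c_{|j|}(F)|\le1$, and $\omega_j=2\pi j\|v\|$, so $|\omega_j|\le2\pi N^{12}$. The normalizing constant of the ripple is $Z=\sum_ja_je^{-\omega_j^2/2}=1+O(4^{-N})$. By reversibility of the Ornstein–Uhlenbeck process, its density at time $t$ is
$$Z^{-1}\gamma(u)f_t(\langle w,u\rangle),\qquad f_t(x)=\mathbb E_{g\sim\gamma}f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,g\big).\tag{11}$$

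**Lemma 4 (Lifting and harmonics).** *If $x\sim\mathsf D_{z,F}$ and $U$ is orthogonal, then $U\,\mathrm{Lift}(x)/\sigma$ is within $2^{-N}$ in TV of $p_{\sigma Uz,F}$. At every time, a ripple has density at most $3L\gamma$. At times $t\le N^{-90}$, it satisfies $\mathbb E\chi(j\langle v,u\rangle)=c_j(F)+O(N^{-33})$ for $1\le j\le L$.*

*Proof.* Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$. The lifted point has density
$$\frac{\varphi(y)F(\langle z,y\rangle)}{\sum_{n\in\mathbb Z^N}\varphi(y+n)}.$$
By Poisson summation, the denominator is $1+O(Ne^{-2\pi^2\sigma^2})$ uniformly in $y$. Scaling and rotating proves the first claim. The second follows from (11) and $F\le2L+1$.

At time $0$, the Gaussian characteristic function gives $\mathbb E\chi(j\langle v,u\rangle)=c_j(F)+O(2^{-N})$. Under the forward process, this expectation changes by at most
$$2\pi L\,\mathbb E|\langle v,u_t-u_0\rangle|\le2\pi N^{12}\big(3Lt+\sqrt{2t}\big)=O(N^{-33}).$$
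∎

**Lemma 5 (Regularity and approximation).** *The family $\mathcal H_{N,d}$ satisfies Theorem 1(a) and (b).*

*Proof.* Here $|a_j|\le2N^{-30}$ for $j\ne0$. By (11), each of $|f_t-1|$, $|f_t'|$ and $|f_t''|$ is at most
$$4N^{-30}L(2\pi N^{12})^2\le160N^{-3}.$$
Each block thus has density at most $2\gamma$, which gives the moment and KL bounds.

The function $g_t=f_t'/f_t$ satisfies $|g_t|,|g_t'|\le1/N$. Viewing the directions $w_l$ as orthonormal vectors in $\mathbb R^d$,
$$\nabla\log p_t(x)=-x+\sum_{l=1}^{2m}w_l\,g_t(\langle w_l,x\rangle).$$
Differentiating gives the Hessian bound.

For an integer $n$, interpolate $g_t$ linearly with mesh $1/n$ on $[-n,n]$, and extend it by constants. The interpolant is a constant plus $O(n^2)$ ReLU units, with weights and biases $O(n)$. Its error is at most $1/(Nn)$ on the interval and at most $2/N$ outside it. By Chebyshev's inequality, $|\langle w_l,x\rangle|>n$ has probability at most $2/n^2$.

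The total loss is therefore at most $2m/n^2$, which is at most $\tau/4$ for $n=\lceil\sqrt{8m/\tau}\rceil$. For GELU, use $|\lambda^{-1}\mathrm{GELU}(\lambda x)-\mathrm{ReLU}(x)|\le1/\lambda$ with $\lambda=(N/\tau)^{O(1)}$. ∎

**Lemma 6 (Ripples are nearly Gaussian mixtures).** *Every ripple is within $2^{-N}$ in TV of a member of $\mathcal G(N,N^{19})$.*

*Proof.* A ripple is the product of a standard Gaussian on $w^\perp$ and a one-dimensional law along $w$, so it suffices to treat the latter. Let $\gamma_\kappa$ be the density of $\mathcal N(0,\kappa)$. Set $\kappa=N^{-31}$ and
$$\tilde f(y)=\sum_{|j|\le L}a_j\exp\Big(\frac{\kappa\omega_j^2}{2(1-\kappa)}\Big)e^{\mathrm i\omega_jy/(1-\kappa)}.$$
This function is real, and $|\tilde f(y)-f(y/(1-\kappa))|=O(LN^{24}\kappa)=O(N^{-4})$. Since $f\ge N^{-3}$, we have $0\le\tilde f\le3L$.

The identity
$$\gamma_{1-\kappa}(y)\,\gamma_\kappa(x-y)=\gamma(x)\,\gamma_{\kappa(1-\kappa)}\big(y-(1-\kappa)x\big)$$
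and the Gaussian characteristic function give
$$\int\tilde f(y)\gamma_{1-\kappa}(y)\gamma_\kappa(x-y)\,dy=\gamma(x)f(x).$$
Replace the integral by its Riemann sum over $h\mathbb Z$, where $h=N^{-17}$. All frequencies of $\tilde f$ are at most $\pi/h$ in absolute value. By the same identity and Poisson summation, the error is at most
$$\gamma(x)\cdot6L\sum_{n\ne0}e^{-\kappa(1-\kappa)\pi^2n^2/(2h^2)}\le\gamma(x)\,2^{-N^2}.$$

Discarding the grid points with $|y|>N$ removes mass $e^{-\Omega(N^2)}$. After normalization, we obtain a mixture of at most $2N^{18}+1\le N^{19}$ Gaussians. Their means $yw$ have norm at most $N$, and their common covariance is $I-(1-\kappa)ww^\top$. ∎
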